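# Weak layers and unknown sampling: minimax rates for the leading factor in multi-response regression with incomplete outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well the leading layer of a sparse factor regression can be estimated when outcomes are observed independently, with unknown probabilities that are bounded below. The mean matrix is bounded and its leading singular value is separated from the others, which may be arbitrarily small. The number $m$ of observed outcomes exceeds the number of free parameters by a logarithmic factor. For worst-case fixed designs under a restricted eigenvalue condition, we find the minimax rates for the leading singular value and both singular vectors, up to one logarithmic factor, at every rank $r\ge2$. With $q$ responses and two predictors, the left singular vector has only two coordinates, yet its minimax error is $\sqrt{q/m}$ up to that factor. Uniform sampling would allow $m^{-1/2}$. The loss comes from two mixtures of models that generate exactly the same data. In this two-predictor model with at least as many responses as subjects, the singular vector bounds of Dong, Li and Zheng (2021) are therefore sharp up to logarithms, while their singular value bound can be squared. Our matching estimators are not computationally efficient.

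## 1 Introduction

Regression with many responses is common in genomics, econometrics and recommender systems, and some outcomes are usually missing. Sparse factor regression writes the coefficient matrix as a sum of unit-rank layers (Mishra et al., 2017; Uematsu et al., 2019). In each layer, the left singular vector identifies the predictors that form a factor. The right singular vector gives its effects on the responses, and the singular value measures its strength.

Dong, Li and Zheng (2021), hereafter DLZ, gave layerwise guarantees for incomplete outcomes. Their procedure PEER completes the response matrix and then fits one Lasso per layer. Following Klopp (2014), they allow unknown, non-uniform sampling probabilities. With $n$ subjects, $q$ responses, rank $r$ and $m$ observed outcomes, put
$$B_n=\sqrt{r(n\vee q)\log(n+q)/m}.$$
Their Theorem 3.1 gives errors of order $B_n$ for a normalized singular value and a right singular vector, and $\sqrt{s_1}B_n$ for a left singular vector with $s_1$ nonzero coordinates. The last bound looks very pessimistic, since one expects $s_1$ coefficients to be estimable at a rate near $\sqrt{s_1/m}$.

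Known minimax lower bounds for whole matrices (Negahban and Wainwright, 2012) and singular subspaces (Cai et al., 2021; Zhu et al., 2022) use a fixed sampling distribution, so they do not measure the cost of not knowing it. Revealing extra data can defeat particular matrix completion algorithms (Cheng and Ge, 2018), and can shift the statistical threshold in community detection (Moitra et al., 2016).

Two other lines of work are closest to ours. Armstrong et al. (2022) show that weak factors bias the usual estimators of a panel regression coefficient, and correct the bias by weighting. Unknown propensities obstruct the estimation of a mean (Robins and Ritov, 1997). For this problem, Zeng et al. (2024) prove by moment matching a lower bound of order $k/(m\log m)$ with $k$ covariate categories of unknown probabilities. Our bound for the singular value is an analogue of theirs, with cells of known size and no logarithmic loss.

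In this paper, we show that a weak layer and unknown sampling together limit the estimation of a strong layer. We make three contributions. First, we prove lower bounds using a parity construction under which the data are exactly independent of a sign in the leading layer. Second, we give upper bounds that match within a logarithmic factor. Third, we show that the lower bounds survive, up to a subpolynomial factor, when observation probabilities lie between some $\alpha\le1/2$ and $1.01\alpha$. All three concern worst-case designs and allow the lower layers to be weak. To our knowledge, these minimax rates are new even without covariates.

Section 2 presents the model, the basic example and the estimators. Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2 Model and Methodology

### 2.1 Model setting

Consider
$$Y=XC+E,$$
where $Y\in\mathbb R^{n\times q}$ and the fixed design $X\in\mathbb R^{n\times p}$ has columns of norm $\sqrt n$. An intercept counts as a predictor. The mask $M$ has independent Bernoulli$(\pi_{ij})$ entries and is independent of $E$. We observe $M$ and $M\circ Y$, where $\circ$ is the entrywise product.

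The probabilities $\pi_{ij}$ are unknown, apart from a lower bound $\alpha$. The matrix $C$ has rank at most $r$ and at most $s$ nonzero rows. We write
$$m=\alpha nq,\qquad \ell=\log(npq),\qquad A=XC.$$

The layers are defined by $C=\sum_kd_ku_kv_k^T$ with $d_1\ge d_2\ge\cdots$, where the vectors $z_k=n^{-1/2}Xu_k$ are orthonormal, as are the $v_k$. Thus $A=\sqrt n\sum_kd_kz_kv_k^T$. Our losses are
$$L_d=q^{-1/2}|\hat d-d_1|,\qquad L_u=\min_\pm\|\hat u\pm u_1\|_2,\qquad L_v=\min_\pm\|\hat v\pm v_1\|_2 .$$

Let $J$ be the $n\times q$ matrix of ones, $\langle\cdot,\cdot\rangle$ the Frobenius inner product, and $\|\cdot\|_{\max}$ the largest absolute entry.

### 2.2 Two indistinguishable models

Take two predictors: an intercept and the indicator of a group of $\lfloor1/\alpha\rfloor$ subjects. Outside the group, all means are $1/2$. Inside it, response $j$ has mean $(1+a\theta\xi_j)/2$, where $a$ is a small constant and $\theta,\xi_j$ are signs. The group's coefficient in $u_1$ is then approximately a constant times $\sqrt{q/m}\cdot\theta\bar\xi$, where $\bar\xi$ is the average of the $\xi_j$.

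Mark each outcome in the group independently with probability $\alpha/(1+\alpha)$. Marked outcomes are always observed, and all others are observed with probability $\alpha$. Let $\xi_j=1$ if column $j$ has an even number of marks, and $\xi_j=-1$ otherwise.

An observed outcome in the group is equally likely to be marked or unmarked. Hence $\xi_j$ is a fair sign whenever anything is observed in that part of column $j$. When nothing is observed, there are no marks and $\xi_j=1$. So $\mathbb E\bar\xi$ is bounded away from zero, while the data are independent of $\theta$.

### 2.3 A weighted correction

Our estimators add a weighted residual to a pilot fit, as in Hirshberg and Wager (2021) and Armstrong et al. (2022). To control singular vectors, we require the pilot to be accurate on every small set of rows or columns as well as overall.

Let $\mathcal X$ consist of the matrices $XF$ in which $F\in\mathbb R^{p\times q}$ has at most $2s$ nonzero rows. We use the following classes of test matrices. Their members are also required to have rank at most $2r$ and entries in $[-1,1]$.

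| Class | Members | Dimension $D$ |
|---|---|---|
| $\mathcal C_t$, $t\le q$ | matrices in $\mathcal X$ with at most $t$ nonzero columns | $(r\wedge t)(s+t)$ |
| $\mathcal R_t$, $t\le n$ | matrices with at most $t$ nonzero rows | $r(q+t)$ |
| $\mathcal S$ | matrices in $\mathcal X$ after zeroing at most $s+q$ rows | $r(q+s)$ |

For each class $\mathcal T$, put $b=b(\mathcal T)=D\ell/\alpha$ and $\Phi(H)=\|H\|_F\sqrt b+b$. Call the sampling *dense* if $m\ge C_0rn\ell$. The constants $C_0,c_1,c_2$ are specified in Condition 5 and Lemma 2.

**Step one.** Using only $M$ and $X$, choose weights $0\le W_{ij}\le M_{ij}/\alpha$ such that
$$|\langle W-J,T\circ T'\rangle|\le c_1\Phi(T\circ T')\quad\text{for all }T,T'\text{ in a common class}.\tag{1}$$
Require the column sums of $W$ to be at most $2n$. In the dense case, also require its row sums to be at most $2q$.

**Step two.** Choose $\hat A=X\hat C$, where $\hat C$ has rank at most $r$ and at most $s$ nonzero rows, such that $\|\hat A\|_{\max}\le1$ and
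$$|\langle W\circ(Y-\hat A),T\rangle|\le c_2\Phi(T)\quad\text{for every class and every }T\text{ in it}.\tag{2}$$

**Step three.** Put $\tilde A=\hat A+W\circ(Y-\hat A)$, and let $\check z,\check v$ be leading singular vectors of $\hat A$.

- Let $\hat d$ be $n^{-1/2}\check z^T\tilde A\check v$, truncated to $[0,\sqrt q]$.
- Let $\hat v$ be a leading unit eigenvector of $G_v=\hat A^T\tilde A+\tilde A^T\hat A-\hat A^T\hat A$.
- Let $\hat u$ maximize $u^TX^TG_uXu$ over $s$-sparse $u$ with $\|Xu\|_2=\sqrt n$. Here $G_u=\tilde A\hat A^T+\hat A\tilde A^T-\hat A\hat A^T$ in the dense case, and $G_u=\hat A\hat A^T$ otherwise.

If either of the first two steps is infeasible, all estimates are set to zero.

## 3 Theoretical properties

### 3.1 Technical conditions

Fix $\sigma>0$, $\rho\in(0,1]$, $\gamma\in(0,1/4]$ and $\bar\alpha<1$. Constants, including those in $\lesssim$, depend only on these numbers.

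**Condition 1.** The errors are independent, and $\mathbb E\exp(te_{ij})\le\exp(\sigma^2t^2/2)$ for all real $t$.

**Condition 2.** $\|Xu\|_2^2\ge\rho n\|u\|_2^2$ for every $2s$-sparse $u$.

**Condition 3.** $C$ has rank at most $r$ and at most $s$ nonzero rows, $\|XC\|_{\max}\le1$, and $d_1-d_2\ge\gamma\sqrt q$.

**Condition 4.** All $\pi_{ij}\ge\alpha$ and $\sum_{ij}\pi_{ij}\le2m$. Every row sum and column sum of $\pi$ is at most $4\alpha(n\vee q)$.

**Condition 5.** $2\le r\le s\le n\wedge p$, $r\le q$, $\alpha\le\bar\alpha$, and $m\ge C_0r(q+s)\ell$ for a sufficiently large constant $C_0$.

Condition 2 follows from the restricted eigenvalue condition of DLZ. Our $s$ counts the predictors used by any layer, whereas they count each layer separately. After $\pi$ is normalized to sum to one, Condition 4 implies their sampling condition with $\mu=2$ and $\nu=4$. Their proof draws locations independently from the normalized probabilities. We include each entry independently, and our comparisons refer to this form of their condition.

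Condition 3 puts no lower bound on $d_2$. At rank two, neither does the separation condition of DLZ. Our rank-two instances with orthogonal design therefore meet all their conditions when $m$ meets their sample size requirement.

### 3.2 Main results

The lower bounds rest on a statement about a *cell* of $K$ entries. A *cell prior* is a joint law of probabilities $\pi\in[0,1]^K$ and a sign $\xi$. Given these, let $O$ be the set of entries observed under $\pi$, and put
$$\delta=\mathbb E\xi,\qquad\varepsilon=\sum_{S\ne\emptyset}\big|\mathbb E[\xi\mathbf 1\{O=S\}]\big|.$$

**Lemma 1.**

*(a) If $K\le1/\alpha$, there is a cell prior with $\delta\ge e^{-2/(1-\alpha)}$ and $\varepsilon=0$. Its probabilities are independent, and equal $1$ with probability $\alpha/(1+\alpha)$ and $\alpha$ otherwise.*

*(b) Let $\alpha\le1/2$, $0<\kappa\le1$, $0<\beta\le1/8$ and $K\le1\vee(\beta/\alpha)$. For each integer $k\ge1$, there is a cell prior with probabilities in $[\alpha,(1+\kappa)\alpha]$, $\delta\ge(\kappa/11)^k$ and $\varepsilon\le2(4\beta)^{k+1}$.*

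Part (a) is the parity construction of Section 2.2. Part (b) uses moment matching, as in Wu and Yang (2019) and Zeng et al. (2024). Define the rates
$$\psi_d=\frac1{\sqrt m}+\frac{r(q+s)}m,$$
$$\psi_u=\sqrt{\frac{s+rq}m}+\min\Big\{\sqrt{\frac{rs}m},\ \frac{r\sqrt{ns}}m\Big\},$$
$$\psi_v=\sqrt{\frac qm}+\frac{rq}m+\min\Big\{\sqrt{\frac{rs}m},\ \frac{s\sqrt{rq}}m\Big\}.$$

**Theorem 1 (Lower bounds).** *Suppose that Condition 5 holds and the errors are independent $N(0,\sigma^2)$. For each $*\in\{d,u,v\}$, there is an $n\times s$ matrix $X_0$ with $X_0^TX_0=nI_s$ and the following property. For every design that satisfies Condition 2 and has $X_0$ as its first $s$ columns, every estimator satisfies*
$$\sup_{C,\pi}\mathbb EL_*\gtrsim\psi_*,$$
*where the supremum is over Conditions 3 and 4.*

**Theorem 2 (Upper bounds).** *Suppose that Conditions 1, 2, 3 and 5 hold and all $\pi_{ij}\ge\alpha$. Then the estimators of Section 2.3 satisfy $\mathbb EL_*\lesssim\ell\psi_*$ for each $*\in\{d,u,v\}$.*

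Taking $X=\sqrt nI_n$ and $s=p=n$ gives the rates for matrix completion without covariates. Notice that the left vector pays for $rq$, the number of parameters on the right side of the factorization.

To compare with PEER, let $q\ge n$. Then $\psi_u\asymp\sqrt{rq/m}$ and $\psi_d\asymp rq/m$, which are $B_n$ and $B_n^2$ up to logarithms. For $r=s=p=2$, both singular vector bounds of DLZ are thus within a factor of order $\sqrt{\log q}$ of the best possible. Their singular value bound can be squared, and cannot be improved further except in logarithms.

The obstruction also applies to the sign of a coefficient.

**Corollary 1.** *In the setting of Theorem 1, let $r=s=p=2$ and $q\to\infty$, and orient $u_1$ so that $u_{1,1}>0$. There are orthogonal designs and a constant $c>0$ with the following property. Every rule for guessing the sign of $u_{1,2}$ errs with probability at least $1/2-o(1)$ at some $(C,\pi)$ that satisfies Conditions 3 and 4 and has $|u_{1,2}|\ge c\sqrt{q/m}$.*

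Uniform sampling behaves differently. The following benchmark uses standard inverse probability weighting (Lounici, 2014).

**Proposition 1 (Uniform sampling).** *Suppose that $X^TX=nI_p$, Condition 3 holds, $m\ge q$, and all $\pi_{ij}=\alpha$. Let the errors be independent $N(0,\sigma^2)$ with $\sigma$ known. Then there are estimators with $\mathbb EL_u+\mathbb EL_d\lesssim p/\sqrt m$.*

With two predictors, the possibility of extra observations therefore raises the minimax error for $u_1$ by a factor of order at least $\sqrt q$. For instance, if at most ten percent of outcomes are missing on average in each position ($\alpha=0.9$), the error is at least of order $n^{-1/2}$. Uniform sampling gives $(nq)^{-1/2}$.

Almost all of this loss occurs under a slight departure from uniformity.

**Theorem 3 (Nearly uniform sampling).** *In the setting of Theorem 1, let $\alpha\le1/2$ and $(sq)^{-1}\le\kappa\le1$. Restrict the supremum to $\alpha\le\pi_{ij}\le(1+\kappa)\alpha$. Then the conclusion holds with $\psi_*$ replaced by*
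$$\psi_*\exp\Big\{-c\sqrt{\log(sq)\log(e/\kappa)}\Big\}.$$

The additional factor is $(sq)^{-o(1)}$ for fixed $\kappa$, and also for $\kappa=1/\log(sq)$.

## 4 Discussion

Under unknown sampling, a well-separated leading layer is not protected from the layers below it. Estimating its two left coefficients can be nearly as hard as estimating the entire coefficient matrix.

Our construction needs a weak layer: in the basic example, $d_2/\sqrt q=O(\sqrt{q/m})$. It does not apply if every nonzero singular value is assumed to be of order $\sqrt q$. It also uses predictors that span indicators of groups of subjects, so Gaussian designs may permit faster rates. At higher ranks, our instances need not have the gaps between all consecutive layers that DLZ assume. We have not determined the exact logarithmic factors, or which of the rates can be reached in polynomial time.

## Appendix A. Proofs of main results

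We use two standard perturbation results. By Weyl's inequality, adding $H$ to a matrix moves each singular value by at most $\|H\|_{op}$. By Wedin's theorem, if the top singular gap is $g\ge4\|H\|_{op}$, the leading singular vectors move by $O(\|H\|_{op}/g)$ after a joint choice of sign.

The next two lemmas assume the hypotheses of Theorem 2. All lemmas are proved in Appendix B.

**Lemma 2.** *For suitable $c_1,c_2$ and all sufficiently large $C_0$, the following hold on an event $\Omega$ with $P(\Omega^c)\lesssim(nq)^{-1}$. Step one is feasible, and:*

1. *$|\langle W\circ E,T\rangle|\le c_2\Phi(T)$ on every class, so $A$ is feasible in Step two;*
2. *$\sum_iW_{ij}|e_{ij}|\lesssim n$ for every $j$;*
3. *$\|A^T(W\circ E)\|_{op}\lesssim nq\sqrt{q\ell/m}$;*
4. *in the dense case, $|z^T(W\circ E)v|\lesssim\sqrt{(s+q)q\ell/\alpha}$ for all unit $z$ in the span of $2s$ columns of $X$ and all $v\in[-1,1]^q$.*

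**Lemma 3.** *Put $\Delta=\hat A-A$ and $b_*=r(q+s)\ell/\alpha$. On $\Omega$, we have $\|\Delta\|_F^2\lesssim b_*$ and*
$$|\langle(W-J)\circ\Delta,T\rangle|\lesssim b(\mathcal T)\quad\text{for every class }\mathcal T\text{ and }T\in\mathcal T.$$
*The left side is also $O(nt)$ on $\mathcal C_t$ and, in the dense case, $O(qt)$ on $\mathcal R_t$.*

### A.1 Proof of Theorem 1

**A block prior.** Let $K=\lfloor1/\alpha\rfloor$. Take positive integers $g_1,g_2,k_1,k_2$ such that
$$g_1<s,\quad g_1\wedge g_2<r,\quad k_1k_2\le K,\quad f_1:=\frac{g_1k_1}n\le\frac12,\quad f_2:=\frac{g_2k_2}q\le\frac12.\tag{3}$$
Fix $g_1$ disjoint groups of $k_1$ rows and $g_2$ disjoint groups of $k_2$ columns. Each row group meets each column group in a cell. Choose $X_0$ so that its first $g_1+1$ columns span $1_n$ and the indicators of the row groups.

Draw $(\pi,\xi)$ independently in each cell from Lemma 1(a), and put $\pi_{ij}=\alpha$ elsewhere. Let $B$ equal $\xi$ on each cell and zero elsewhere, and let $\bar\xi$ be the average of the cell signs. With an independent uniform sign $\theta$ and a number $a\le1/8$ chosen below, set
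$$A=\tfrac12(J+a\theta B).$$
Then $A=XC$, where $C$ has at most $g_1+1\le s$ nonzero rows and rank at most $1+g_1\wedge g_2\le r$. The entries of $A$ lie in $[0,1]$.

Put $z_0=1_n/\sqrt n$ and $v_0=1_q/\sqrt q$. We have
$$\frac{2A}{\sqrt{nq}}=z_0v_0^T+H,\qquad\|H\|_F=\eta:=a\sqrt{f_1f_2}.$$
Weyl's inequality gives $d_1-d_2\ge\sqrt q/4$, so Condition 3 holds.

Let $\mathcal B$ be the event that Condition 4 fails. On $\mathcal B$, either some row or column has more than $3\alpha(n\vee q)$ probabilities equal to one, or there are more than $m$ in total. These binomial counts have means at most $\alpha(n\vee q)/2$ and $m/4$. The bound $P(Z\ge t)\le(e\,\mathbb EZ/t)^t$ yields
$$P(\mathcal B)\le(n+q)2^{-3\alpha(n\vee q)}+(e/4)^m\le\delta/8.\tag{4}$$
The last inequality holds for large $C_0$, because $\alpha n\ge C_0\ell$ and $\delta\ge e^{-2/(1-\bar\alpha)}$.

**Indistinguishability.** The data from a cell are a randomized function of $O$ and $\theta\xi\mathbf 1\{O\ne\emptyset\}$. For nonempty $S$, changing $\theta$ changes each of $P(O=S,\theta\xi=\pm1)$ by $|\mathbb E[\xi\mathbf 1\{O=S\}]|$. The probability of $O=\emptyset$ does not change. Hence the total variation distance between the two laws of the full data satisfies
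$$\mathrm{TV}\le g_1g_2\varepsilon.\tag{5}$$
For the present prior, it is zero.

**Separation of the leading layer.** Let $w$ be the centered indicator of the union of the row groups, scaled to unit norm. Define $w'$ in the same way for the columns.

The leading singular value of $z_0v_0^T+H$ is $\lambda=2d_1/\sqrt q=1+O(\eta)$. After a choice of sign, $z_1=z_0+O(\eta)$ and $v_1=v_0+O(\eta)$. Since these are unit vectors, $z_1^Tz_0$ and $v_1^Tv_0$ equal $1+O(\eta^2)$. The identities
$$\lambda=z_1^T(z_0v_0^T+H)v_1,\qquad\lambda w^Tz_1=w^THv_1,\qquad\lambda w'^Tv_1=z_1^THw'$$
show that each of $\phi_d=\lambda-1$, $\phi_u=w^Tz_1$ and $\phi_v=w'^Tv_1$ has the form $ah\theta\bar\xi+O(\eta^2)$. The respective values of $h$ are
$$f_1f_2,\qquad f_2\sqrt{f_1(1-f_1)},\qquad f_1\sqrt{f_2(1-f_2)}.$$
All three are at least $f_1f_2$. Taking $a$ to be a small absolute constant times $\delta$ therefore gives
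$$\big|\phi/(ah)-\theta\bar\xi\big|\le\delta/4.\tag{6}$$

Any estimator with loss $L$ yields an estimator $\hat\phi$ with $|\hat\phi-\phi|\le5L$. This is immediate for $d_1$. For $u_1$, apply $n^{-1/2}X_0$ to the first $s$ coordinates of $\hat u$ to get $\hat z$, with $\min_\pm\|\hat z\pm z_1\|_2\le L_u$. Change its sign so that $z_0^T\hat z\ge0$. Then $\|\hat z+z_1\|_2\ge z_0^Tz_1\ge1/2$, and so
$$\|\hat z-z_1\|_2\le\|\hat z+z_1\|_2+2\le5\|\hat z+z_1\|_2.$$
Thus $\|\hat z-z_1\|_2\le5L_u$. The argument for $v_1$ is the same.

Let $\hat\xi$ be $\hat\phi/(ah)$ truncated to $[-1,1]$. Averaging over the prior gives
$$\mathbb E|\hat\xi-\theta\bar\xi|\ge\mathbb E\bar\xi-\mathbb E[\theta\hat\xi]\ge\delta-\mathrm{TV}.$$
By (6), the left side is at most $5\sup\mathbb EL/(ah)+\delta/4+2P(\mathcal B)$. Consequently, whenever (4) holds and $\mathrm{TV}\le\delta/4$,
$$\sup\mathbb EL_d\gtrsim\delta^2f_1f_2,\qquad\sup\mathbb EL_u\gtrsim\delta^2f_2\sqrt{f_1},\qquad\sup\mathbb EL_v\gtrsim\delta^2f_1\sqrt{f_2}.\tag{7}$$

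**Choice of cells.** We use only that $\beta/(2\alpha)\le K\le1/\alpha$ for some $\beta\le1$. Here $\beta=1$.

(I) Take $(g_1,k_1,g_2,k_2)=(\lfloor r/2\rfloor,K,\lfloor q/2\rfloor,1)$. Then $\beta rq/m\lesssim f_1\le rq/(2m)$ and $f_2\ge1/3$. Up to the factor $\delta^2\beta$, (7) gives $rq/m$ for $d_1$ and $v_1$, and $\sqrt{rq/m}$ for $u_1$.

(II) Take $g_1=\lfloor s/2\rfloor$, $g_2=\lfloor r/2\rfloor$, $k_1=K\wedge\lfloor n/s\rfloor$ and $k_2=\lfloor K/k_1\rfloor$. Clearly $f_1\le1/2$. If $k_1=K$, then $f_2\le r/(2q)$. Otherwise $k_2\le2Ks/n$ and $f_2\le rs/m$. So (3) holds. Since $k_1k_2\ge K/2$,
$$f_1f_2\gtrsim\beta rs/m,\qquad f_1\gtrsim\beta\min(1,sq/m).$$
This gives $rs/m$ for $d_1$. Writing $f_1\sqrt{f_2}=\sqrt{f_1f_2}\sqrt{f_1}$ gives the last term of $\psi_v$.

(III) Keep these $g_1,g_2$, and take $k_2=K\wedge\lfloor q/r\rfloor$ and $k_1=\lfloor K/k_2\rfloor$. The symmetric calculation verifies (3), with $f_1f_2\gtrsim\beta rs/m$ and $f_2\gtrsim\beta\min(1,rn/m)$. This gives the last term of $\psi_u$.

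**The remaining terms.** These are standard and use $\pi_{ij}=\alpha$. If two laws have Kullback–Leibler divergence at most $1/8$, any test between them has average error at least $3/8$.

For $d_1$, compare $A=(1\pm\tau)J/2$ with $\tau=(1\wedge\sigma)/(2\sqrt m)$. The divergence is at most $1/8$, which gives $m^{-1/2}$.

For $u_1$, take $\lfloor s/2\rfloor$ disjointly supported vectors $\chi_l$, each with $\lfloor n/s\rfloor$ entries equal to $1$ and equally many equal to $-1$. Choose $X_0$ to span these vectors and $1_n$. For signs $\omega_l$, let
$$A=\tfrac12\Big(1_n+\tau\sum_l\omega_l\chi_l\Big)1_q^T,\qquad\tau=c\sqrt{s/m}.$$
For small $c$, changing one sign gives divergence at most $1/8$. Under the uniform prior, any estimator therefore gets an expected fraction at least $3/8$ of the signs wrong. This is Assouad's argument (Tsybakov, 2009). Orient $\hat z$ as above and estimate $\omega_l$ by the sign of $\chi_l^T\hat z$. A fraction $f$ of errors forces $L_u\gtrsim\tau\sqrt f\ge\tau f$. This gives $\sqrt{s/m}$. The transposed construction, with $\lfloor q/2\rfloor$ pairs of columns, gives $\sqrt{q/m}$ for $v_1$.

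For each loss, choosing the construction that gives the largest term completes the proof. ∎

### A.2 Proof of Corollary 1

Use (I) with $X=(1_n,\sqrt nw)$, so that $u_{1,2}=\phi_u$. The variable $\bar\xi$ averages $\lfloor q/2\rfloor$ independent signs of mean $\delta$. Thus $\bar\xi\ge\delta/2$ with probability tending to one, and $P(\mathcal B)\to0$ by (4). Outside the exceptional events, (6) gives $\theta u_{1,2}\ge ah\delta/4\gtrsim\sqrt{q/m}$. Since the data are independent of $\theta$, every rule misses $\theta$ with probability $1/2$. ∎

### A.3 Proof of Theorem 2

All losses are bounded by constants, so $\Omega^c$ contributes a negligible amount. We work on $\Omega$ and put
$$R=\tilde A-A=W\circ E-(W-J)\circ\Delta.$$

**The singular value.** Let $\eta^2=b_*/(nq)=r(q+s)\ell/m\le1/C_0$. By Lemma 3 and the perturbation bounds, $\check z,\check v$ are within $O(\eta)$ of $z_1,v_1$ after a choice of sign. The leading singular value of $\hat A$ is at least $\gamma\sqrt{nq}/2$.

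Both $A$ and $\hat A$ have entries in $[-1,1]$. The singular vector equations therefore bound the entries of $z_1,\check z$ by $2/(\gamma\sqrt n)$, and those of $v_1,\check v$ by $2/(\gamma\sqrt q)$. It follows that
$$T=\tfrac{\gamma^2}4\sqrt{nq}\,z_1v_1^T,\qquad\check T=\tfrac{\gamma^2}4\sqrt{nq}\,\check z\check v^T$$
and $(\check T-T)/2$ belong to $\mathcal C_q$, with $\|\check T-T\|_F^2\lesssim b_*$. Lemmas 2 and 3 give
$$|\langle R,\check T\rangle|\lesssim|\langle W\circ E,T\rangle|+b_*.$$
Also,
$$\check z^TA\check v=\sqrt nd_1(\check z^Tz_1)(\check v^Tv_1)+O(\sqrt{nq}\,\eta^2)=\sqrt nd_1+O(\sqrt{nq}\,\eta^2),$$
since the other layers act only on the components orthogonal to $z_1$ and $v_1$. Hence $L_d\lesssim|\langle W\circ E,T\rangle|/(nq)+\eta^2$.

The matrix $T$ is fixed, $W$ is independent of $E$, and $\|W\|_F^2\le2nq/\alpha$. The first term thus has expectation $O(m^{-1/2})$, as required.

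**A reduction for the vectors.** We use the curvature argument of Vu and Lei (2013). Let $\vartheta$ be the angle between $\hat z=n^{-1/2}X\hat u$ and $z_1$. The vector $u_1=Cv_1/d_1$ is feasible in Step three, and $AA^T$ has top eigengap at least $\gamma^2nq$. Therefore
$$\gamma^2nq\sin^2\vartheta\le\langle G_u-AA^T,\hat z\hat z^T-z_1z_1^T\rangle\le2\sin\vartheta\,\sup_z|z^T(G_u-AA^T)z|.$$
The supremum is over unit vectors in the span of $2s$ columns of $X$. The second inequality holds because the nonzero eigenvalues of $\hat z\hat z^T-z_1z_1^T$ are $\pm\sin\vartheta$. With Condition 2, and the same argument on the right side, we obtain
$$L_u\lesssim\sup_z\frac{|z^T(G_u-AA^T)z|}{nq},\qquad L_v\lesssim\sup_{\|x\|_2=1}\frac{|x^T(G_v-A^TA)x|}{nq}.\tag{8}$$

For a unit vector $x$ and $t=1,2,4,\dots$, let $x^{(t)}$ retain the coordinates ranked $t,\dots,2t-1$ in absolute value. It has at most $t$ nonzero entries, each of size at most $t^{-1/2}$. Summing two geometric series shows that, for any $N,\tau>0$,
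$$\sum_t\min\{\sqrt{t/N},\ \tau\sqrt{N/t}\}\lesssim\sqrt\tau.\tag{9}$$

**The right singular vector.** Expanding $G_v$ gives
$$x^T(G_v-A^TA)x=2(\hat Ax)^TRx-\|\Delta x\|_2^2.$$
For dyadic $t\le q$, the matrices
$$T_t=\sqrt{t/q}\,(\hat Ax)x^{(t)T},\qquad T_t'=\tfrac12\sqrt{t/q}\,(\Delta x)x^{(t)T}$$
belong to $\mathcal C_t$, and
$$(\hat Ax)^TRx=(Ax)^T(W\circ E)x+\sum_t\sqrt{q/t}\,\big\{2\langle W\circ E,T_t'\rangle-\langle(W-J)\circ\Delta,T_t\rangle\big\}.$$

Because $r,t\le q$ and $r\le s$, we have $rt(q+s)/q\le2(r\wedge t)(s+t)$. Thus $\|T_t'\|_F^2\lesssim(t/q)b_*\lesssim b(\mathcal C_t)$. By parts 1 and 2 of Lemma 2 and by Lemma 3, each expression in braces is $O(\min\{b(\mathcal C_t),nt\})$. Using part 3 of Lemma 2 for the first term, (8) becomes
$$L_v\lesssim\sqrt{\frac{q\ell}m}+\eta^2+\sum_{t\le q}\sqrt{\frac qt}\,\frac{rt\ell}m+\sum_{t\le q}\min\Big\{\sqrt{\frac tq},\ \sqrt{\frac qt}\,\frac{(r\wedge t)s\ell}m\Big\}.$$

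The first sum is $O(rq\ell/m)$. The second is $O(\sqrt{rs\ell/m})$ by (9). It is also $O(s\sqrt{rq}\,\ell/m)$, by summing its second argument separately over $t\le r$ and $t>r$. Finally, $rs/m$ is at most the last term of $\psi_v$, so $\eta^2\lesssim\ell\psi_v$. Hence $L_v\lesssim\ell\psi_v$.

**The left singular vector.** If the sampling is not dense, then $\|G_u-AA^T\|_{op}\le2\sqrt{nq}\,\|\Delta\|_F$. So $L_u\lesssim\eta$, and $\eta\lesssim\ell\psi_u$ because $m<C_0rn\ell$.

In the dense case, fix $z$ in (8) and put $v=n^{-1/2}\hat A^Tz\in[-1,1]^q$. Then
$$z^T(G_u-AA^T)z=2\sqrt n\,z^TRv-\|\Delta^Tz\|_2^2.$$
Part 4 of Lemma 2 controls the noise in $R$.

For the rest, let $t_*$ be the largest power of two not exceeding $s+q$, and write $z=\sum_{t<t_*}z^{(t)}+z'$. We have $\sqrt t\,z^{(t)}v^T\in\mathcal R_t$ whenever $z^{(t)}\neq0$, and $\sqrt{t_*}\,z'v^T\in\mathcal S$. Lemma 3 gives
$$L_u\lesssim\sqrt{\frac{(s+q)\ell}m}+\eta^2+\sum_{t<t_*}\min\Big\{\sqrt{\frac tn},\ \sqrt{\frac nt}\,\frac{r(q+t)\ell}m\Big\}+\sqrt{\frac n{t_*}}\,\eta^2.$$

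By (9), the last two terms total $O\big(\sqrt{rq\ell/m}+r\ell\sqrt{n(s+q)}/m\big)$. Since $m\ge rn$, we have $r\sqrt{nq}/m\le\sqrt{rq/m}$, and the minimum in $\psi_u$ equals $r\sqrt{ns}/m$. Together with $s\le n$ and $rq\le m$, this proves $L_u\lesssim\ell\psi_u$. ∎

### A.4 Proof of Theorem 3

Put $\Lambda=\log(sq)$ and $\lambda=\log(e/\kappa)$, so that $1\le\lambda\le2\Lambda$. Choose
$$k=\big\lceil\sqrt{\Lambda/\lambda}\,\big\rceil,\qquad\beta=\frac\kappa{44}(sq)^{-1/k},\qquad K=1\vee\lfloor\beta/\alpha\rfloor.$$
Repeat Section A.1 with the cell prior of Lemma 1(b). Condition 4 now always holds. There are at most $sq$ cells, so (5) gives
$$\mathrm{TV}\le2sq(4\beta)^{k+1}\le\tfrac2{11}(\kappa/11)^k\le\delta/4.$$
Constructions (I)–(III) give their terms multiplied by $\delta^2\beta$, and
$$\log\frac1{\delta^2\beta}\lesssim k\lambda+\frac\Lambda k\lesssim\sqrt{\Lambda\lambda}.$$
The remaining terms were obtained under uniform sampling and are unchanged. ∎

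### A.5 Proof of Proposition 1

Write $M\circ Y/\alpha=A+Z$. The entries of $Z$ are independent and centered, with variances $O(1/\alpha)$. Form $(A+Z)(A+Z)^T$ and replace its $i$th diagonal entry by $\sum_jM_{ij}(y_{ij}^2-\sigma^2)/\alpha$. The resulting matrix $\Gamma$ is unbiased for $AA^T$, so $G=X^T\Gamma X/(n^2q)$ is unbiased for $CC^T/q$.

Consider the entry of $G$ corresponding to columns $f,g$ of $X$. Its error has three parts.

- The linear part consists of two sums of the $Z_{ij}$, with coefficients bounded by $|f_i|/(nq)$ and $|g_i|/(nq)$. Its variance is $O(1/m)$.
- The quadratic part is $(n^2q)^{-1}\sum_j\sum_{i\ne i'}f_ig_{i'}Z_{ij}Z_{i'j}$. Its variance is $O(q/m^2)=O(1/m)$.
- The diagonal part has variance $O\big(\sum_if_i^2g_i^2/(\alpha n^4q)\big)=O(1/m)$.

Hence $\mathbb E\|G-CC^T/q\|_F\lesssim p/\sqrt m$. The matrix $CC^T/q$ has leading eigenpair $(d_1^2/q,u_1)$ and eigengap at least $\gamma^2$. Weyl's inequality and the curvature argument of Section A.3 finish the proof. ∎

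## Appendix B. Proofs of Lemmas

### B.1 Proof of Lemma 1

(a) Let $\xi_i=-1$ when $\pi_i=1$ and $\xi_i=1$ otherwise, and put $\xi=\prod_i\xi_i$. For every $i$,
$$\mathbb E[\xi_i\mathbf 1\{i\in O\}]=\frac1{1+\alpha}\cdot\alpha-\frac\alpha{1+\alpha}\cdot1=0.$$
By independence, $\mathbb E[\xi\mathbf 1\{O=S\}]=0$ for every nonempty $S$. Moreover,
$$\delta=\Big(\frac{1-\alpha}{1+\alpha}\Big)^K\ge e^{-2K\alpha/(1-\alpha)}\ge e^{-2/(1-\alpha)}.$$

(b) Take nodes $x_i=\alpha(1+\kappa i/k)$ for $0\le i\le k$, and Lagrange weights $w_i=\prod_{j\ne i}x_j/(x_j-x_i)$. Then $\sum_iw_i=1$ and $\sum_iw_ix_i^l=0$ for $1\le l\le k$. Also,
$$\sum_i|w_i|\le\sum_i\frac{(2k/\kappa)^k}{i!(k-i)!}\le(4e/\kappa)^k\le(11/\kappa)^k.$$
Choose $i$ with probability proportional to $|w_i|$. Give every entry of the cell the probability $x=x_i$, and set $\xi=\operatorname{sign}(w_i)$. Then $\delta=1/\sum_i|w_i|$, and $\mathbb E[\xi x^l]=0$ for $1\le l\le k$. Expand
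$$P(O=S\mid x)=\sum_{S'\supseteq S}(-1)^{|S'\setminus S|}x^{|S'|}.$$
For nonempty $S$, only sets with $|S'|>k$ contribute to $\mathbb E[\xi\mathbf 1\{O=S\}]$. Hence $\varepsilon\le\sum_{l>k}\binom Kl2^l(2\alpha)^l$. This is zero if $K=1$. Otherwise it is at most $\sum_{l>k}(4\beta)^l\le2(4\beta)^{k+1}$. ∎

### B.2 Proof of Lemma 2

**Nets.** Each class has a Frobenius net of radius $(nq)^{-2}$, consisting of its own members, with log-cardinality $O(D\ell)$. To see this, first fix the relevant sets of predictors, rows and columns. There are $e^{O(D\ell)}$ choices. The matrix can then be written as $QF_1F_2^T$. Here $Q$ is a fixed orthonormal basis, and $F_1,F_2$ have $O(D)$ free entries in total, each bounded by $\sqrt n$. Round these entries to a grid of mesh $(npq)^{-c}$, and choose one member of the class from each occupied grid cell.

**Existence of weights.** Couple $M\ge M^0$, where $M^0$ has independent Bernoulli$(\alpha)$ entries, and put $W^0=M^0/\alpha$. For fixed $H$ with $\|H\|_{\max}\le1$, Bernstein's inequality gives
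$$P\Big(|\langle W^0-J,H\rangle|>\|H\|_F\sqrt{2x/\alpha}+x/\alpha\Big)\le2e^{-x}.$$
Take $x$ to be a large multiple of $D\ell$, and apply a union bound over all pairs of net points in all classes. This proves (1) for $W^0$ on the nets. It extends to the classes because $\|W^0-J\|_F\le\sqrt{nq}/\alpha$.

A column sum of $W^0$ exceeds $2n$ with probability at most $e^{-\alpha n/3}$, and $\alpha n\ge C_0\ell$. The row sums are handled in the same way in the dense case, where $\alpha q\ge C_0\ell$. So Step one is feasible outside an event of probability $O((nq)^{-1})$.

**Noise bounds.** Condition on a mask for which Step one is feasible. Then $W$ is fixed. For fixed $H$, the variable $\langle W\circ E,H\rangle$ is sub-Gaussian with variance proxy
$$\sigma^2\|W\circ H\|_F^2\le\sigma^2\alpha^{-1}\langle W,H\circ H\rangle.$$
We also have $\|E\|_F\lesssim\sqrt{nq\ell}$ with the required probability, which makes the net approximation errors below negligible.

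For part 1, (1) gives $\langle W,T\circ T\rangle\lesssim\|T\|_F^2+b$. A union bound over the net gives $\sqrt{b(\|T\|_F^2+b)}\le\Phi(T)$, up to a constant.

For part 2, the sum has mean at most $2\sigma n$ and variance proxy $O(n/\alpha)$. Its deviations are $O(\sqrt{n\ell/\alpha})=O(n)$, uniformly in $j$.

For part 3, take unit $w,x\in\mathbb R^q$. Since $\|Aw\|_\infty\le\sqrt q$, the variance proxy of $(Aw)^T(W\circ E)x$ is at most $2\sigma^2nq/\alpha$. A union bound over two $1/4$-nets, each of size at most $9^q$, proves the claim.

For part 4, the row sums bound the variance proxy by $2\sigma^2q/\alpha$. The matrices $zv^T$ have a net as above with log-cardinality $O((s+q)\ell)$, and another union bound completes the proof. ∎

### B.3 Proof of Lemma 3

Fix $T\in\mathcal T$. Let $U$ equal $\Delta/2$ on the columns or rows allowed in the description of $T$, and zero elsewhere. Then $U\in\mathcal T$ and $T\circ\Delta=2T\circ U$.

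By (2) and part 1 of Lemma 2,
$$2\langle W,U\circ U\rangle=\langle W\circ\Delta,U\rangle\le2c_2\Phi(U).$$
Since $\|U\circ U\|_F\le\|U\|_F$, inequality (1) gives $\|U\|_F^2\le(c_1+c_2)\Phi(U)$. Thus $\|U\|_F^2\lesssim b$. Taking all columns in $\mathcal C_q$ gives $\|\Delta\|_F^2\lesssim b_*$.

Applying (1) once more,
$$|\langle(W-J)\circ\Delta,T\rangle|=2|\langle W-J,T\circ U\rangle|\lesssim\|U\|_F\sqrt b+b\lesssim b.$$
The last two bounds follow from $\|T\circ\Delta\|_{\max}\le2$ and the column and row sums of $W$. ∎
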